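# Validity by Construction at Nearly Optimal Depth: Unpooling for Minor-Closed Classes, $k$-Connectivity and Logical Constraints on Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The unpooling layer of Guo, Zou and Lerman preserves connectivity, and about $\log_2N$ such layers reach every connected graph on $N$ nodes. We obtain both guarantees for three families of constraints on connected graphs: membership in any proper minor-closed class, $k$-connectivity for any $k$, and any counting monadic second-order property together with a bound on treewidth. For each fixed constraint and each $\varepsilon>0$, we restrict the layer by finitely many masks that inspect subgraphs of bounded size. Every output is then valid, whatever the network weights, and every valid graph on $N$ nodes is reachable within $(1+\varepsilon)\log_2N+O(1)$ layers. The leading constant cannot be below 1. The results concern the set of possible outputs, and the hidden constants are large. We also show that generators of this kind cannot produce exactly the connected graphs of maximum degree at most $\Delta$, for any $\Delta\ge3$.

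## 1 INTRODUCTION

A generated graph is often useless unless it meets a hard constraint. A layout must be planar, a network must survive node failures, and a molecule must obey valence rules. One would like a generator that never violates the constraint, can produce every graph that satisfies it, and needs few sequential steps.

Guo, Zou and Lerman (2023) achieve all three for connectivity. Their layer splits many nodes in parallel, and a fixed mask forces the two children of a node to be adjacent or to share a neighbor. Other constraints are left to training. Their GAN produces valid molecules at rates of 90.7% on QM9 and 87.1% on ZINC.

It is natural to suspect that connectivity is special. Whether a split destroys planarity, or creates a small separator, can depend on distant parts of the graph. Moreover, a generator of depth close to $\log_2N$ must split most of its nodes at once, and splits that are safe separately may be unsafe together. We show that fixed local masks overcome both difficulties for broad families of constraints.

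### 1.1 Related Work

**Constrained graph generation.** Bergmeister et al. (2024) scale coarse-to-fine generation to thousands of nodes, with planarity learned from data and not guaranteed. Madeira et al. (2024) guarantee properties closed under edge deletion by testing proposed edges against the current graph. Kajino (2019) enforces valence with a hyperedge replacement grammar extracted from data, and Geng et al. (2026) use a symbolic assembler. Zou et al. (2026) count and sample graphs of bounded treewidth with monadic second-order properties.

**Reductions and constructions.** Arnborg et al. (1993) describe monadic second-order classes of *bounded treewidth* by finitely many local reductions. Bodlaender and Hagerup (1998) perform such reductions in logarithmically many parallel rounds. The constructions of 3-connected and 4-connected graphs by Tutte (1961) and Slater (1974) proceed one operation at a time; see Kriesell (2011) for a survey.

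**Tools.** For minor-closed classes we rely on the irrelevant-vertex theorem of Baste, Sau and Thilikos (2023). They deduce that a graph with $t$ terminals has an equivalent graph of size $O(t)$. We adapt their deduction to make that graph a minor, and combine it with divisions in the style of Frederickson (1987).

For small vertex cuts, Saranurak and Yingchareonthawornchai (2022) give sparsifiers of linear size, which need not be minors. We construct minors, using the recursion on small cuts from Chalermsook et al. (2021). Certifying connectivity by fans goes back to Even (1975). Our Lemma C.1 is a variant of the spider decomposition of Chuzhoy and Khanna (2008), proved by the method of Chekuri and Korula (2009).

### 1.2 This Work

We keep the unpooling layer and add finitely many states and masks. A neural network may choose freely among the decisions that the masks allow. Our contributions are as follows.

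- For every proper minor-closed class, we generate exactly its connected members. Examples include planar graphs, graphs on a fixed surface and linklessly embeddable graphs. Neither degree nor treewidth needs to be bounded.
- For every $k$, we generate exactly the $k$-connected graphs, including the dense ones. The repeated stage is explicit and uses three node states.
- For every treewidth bound, we generate exactly the connected graphs within that bound that satisfy a given counting monadic second-order sentence. This covers valence rules and forbidden substructures. The construction is an adaptation of classical grammar techniques.
- In each case the depth is $(1+\varepsilon)\log_2N+O(1)$, against a lower bound of $\log_2N-O(1)$.

The first two results share one mechanism. Most nodes have a short local proof that they are harmless. What the remaining nodes need from the rest of the graph can be carried by a few disjoint paths. We halve these paths by contracting edges and halve everything else along a spanning forest.

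### 1.3 Structure of the Rest of the Paper

Section 2 defines the generators, §3 states their guarantees, and §4 discusses limitations. The proofs are in the supplementary materials. We report no experiments.

## 2 METHODOLOGY

### 2.1 Unpooling Layers and Local Generators

**Notation.** Graphs are finite and simple. For a node set $I$, we write $N(I)$ for its neighbors outside $I$, and $N[I]=I\cup N(I)$. A *terminal graph* $(G,Z)$ is a graph with a set $Z$ of distinguished nodes. A graph is *$k$-connected* if it has more than $k$ nodes and stays connected when fewer than $k$ nodes are deleted.

**The layer.** A *pairing* is a set of disjoint pairs of nodes such that the nodes of each pair are adjacent or have a common neighbor. *Pooling* identifies the two nodes of each pair and discards loops and repeated edges.

An *unpooling layer* reverses one pooling. Each node stays or splits into two children. Each edge is inherited by a nonempty set of the corresponding new pairs of nodes. Two children are either joined by an *intra-link* or given a common neighbor. The layer preserves connectivity (Guo et al., 2023, Proposition 3.1). We allow a layer to split no node.

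**Local generators.** A *local generator* consists of:

- a finite set of states for nodes and edges;
- a finite list of *seed* graphs;
- a *stage* and a *closing stage*, each made of a bounded number of unpooling layers and state updates.

The allowed decisions are specified by finitely many *masks*. A mask inspects connected subgraphs of bounded size, together with their states, the decisions proposed on them, and their degrees capped at a constant.

A *run* chooses a seed, repeats the stage any number of times, and then applies the closing stage. Every partial run must be completable, and there is no rejection or backtracking. The *depth* of a run is its number of unpooling layers. The description of a generator does not depend on the size of its output.

### 2.2 A Generator for a Minor-Closed Class

Let $\mathcal C$ be a minor-closed class that omits some graph. It has finitely many excluded minors (Robertson and Seymour, 2004). Let $h$ bound their numbers of nodes and edges. Here *valid* means connected and in $\mathcal C$.

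A *context* for $(P,Z)$ is a graph $F$ that meets $P$ exactly in $Z$ and has no edge inside $Z$. We call $(P,Z)$ and $(Q,Z)$ *$h$-equivalent* if $P[Z]=Q[Z]$ and, for every context $F$, the graphs $F\cup P$ and $F\cup Q$ have the same minors with at most $h$ nodes and at most $h$ edges.

The generator has parameters $\rho$ and $\ell$. Its seeds are the valid graphs with at most $\rho$ nodes. A *production* $Q\to P$ consists of two connected $h$-equivalent terminal graphs with at most $\rho$ nodes, together with $\ell$ unpooling layers that turn $Q$ into $P$ without splitting a terminal.

An *occurrence* of $Q$ is an induced copy whose non-terminals have no neighbors outside the copy. Two occurrences *conflict* if a non-terminal of one belongs to the other. A stage has three steps.

**Step 1. Proposing.** Choose any set of occurrences, each with a production.

**Step 2. Cancelling.** Cancel each proposal that conflicts with another.

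**Step 3. Unpooling.** Execute the remaining productions simultaneously in $\ell$ layers. Nodes and edges store their roles in their states.

The closing stage is empty.

### 2.3 A Generator for $k$-Connected Graphs

Here *valid* means $k$-connected. A set $T$ is *inseparable* in $H$ if $|T|>k$ and, for every set $X$ of fewer than $k$ nodes, $T\setminus X$ lies in one component of $H-X$. A *$k$-fan* from $v\notin T$ to $T$ consists of $k$ paths from $v$ to $T$ that share only $v$.

Each node is *certified*, a *relay*, or *idle*. Certified nodes and relays are *active*. A graph with states is *sound* if it is connected and its certified nodes are inseparable in the subgraph induced by its active nodes.

The generator has parameters $\rho$ and $r$. Its seeds are the sound graphs with at most $\rho$ nodes. A stage has three steps.

**Step 1. Unpooling.** Apply one layer in which no certified node splits and the children of every split relay receive an intra-link. Children inherit their parent's state.

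**Step 2. Activating.** Any idle nodes may become relays.

**Step 3. Certifying.** A relay may become certified if the active subgraph contains a $k$-fan with at most $r$ edges from it to the nodes certified before this step.

In the closing stage, call a node *affected* if it is uncertified or has an uncertified neighbor. Split the affected nodes and their descendants for $\lceil\log_2k\rceil$ layers, including every possible link. Each affected node becomes a clique of at least $k$ twins.

### 2.4 A Generator for Logical Constraints

Let nodes and edges carry labels from finite sets, such as atom and bond types. Fix an integer $w$ and a sentence $\varphi$ of counting monadic second-order logic (CMSO). Here *valid* means connected, of treewidth at most $w$, and satisfying $\varphi$. Validity is itself expressible in CMSO, since treewidth at most $w$ is defined by finitely many excluded minors.

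Put $p=2w+2$. A *filling* is a terminal graph $(P,Z)$ with between 1 and $p$ ordered terminals and no edge inside $Z$. We require that $P-Z$ is nonempty and that each of its components is adjacent to every terminal. Its edges and non-terminals are labeled.

Two fillings have the same *type* if exchanging them never changes validity, in any context. There are finitely many types (Courcelle, 1990). Fix one representative of each.

Each node is *final* or *pending*. A pending node has only final neighbors, and it carries a type whose terminals are matched with those neighbors. *Completing* a pending node means replacing it by the representative of its type.

The seeds are the graphs with at most two nodes whose completion is valid. In a stage, each pending node may be replaced by a set $J$ of at most $\rho$ final and pending nodes, provided that completing $J$ gives a filling of the same type on the same terminals. The closing stage completes all pending nodes.

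Every component of $J$ is adjacent to the first terminal. By Lemma A.1, a stage therefore takes $\lceil\log_2\rho\rceil$ unpooling layers. For the same reason the closing stage takes a bounded number.

## 3 THEORETICAL GUARANTEES

### 3.1 Guarantee of Validity of the Output Graph

**Proposition 3.1.** *For each generator of §§2.2–2.4 and every choice of its parameters, every run outputs a valid graph.*

### 3.2 Guarantee of Expressivity at Nearly Optimal Depth

**Theorem 3.2.** *Fix $\varepsilon\in(0,1]$ and one of the following classes of valid graphs:*

1. *the connected members of a proper minor-closed class;*
2. *the $k$-connected graphs, for some $k\ge1$;*
3. *the connected labeled graphs of treewidth at most $w$ that satisfy a CMSO sentence $\varphi$.*

*The parameters of the corresponding generator can be chosen so that every valid graph on $N$ nodes is the output of a run of depth at most*
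$$(1+\varepsilon)\log_2N+O(1).$$
*The parameters and the additive constant depend only on the class and on $\varepsilon$. In case 2 one may take $\rho=2^{O(k)}/\varepsilon$ and $r=2^{O(k)}/\varepsilon^2$.*

A layer at most doubles the number of nodes, so every local generator needs depth $\log_2N-O(1)$. Our stages may do nothing, so one number of stages serves all graphs up to a given size. This gives the following consequence.

**Corollary 3.3.** *For these classes and every $N$, there is a stack of at most $(1+\varepsilon)\log_2N+O(1)$ masked unpooling layers whose output is valid for all network weights. If every allowed decision has positive probability, then so does every valid graph with at most $N$ nodes.*

The treewidth bound in case 3 cannot simply be removed, even for the simplest valence rule.

**Proposition 3.4.** *For $\Delta\ge3$, no local generator has as its outputs exactly the connected graphs of maximum degree at most $\Delta$.*

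## 4 CONCLUSION AND LIMITATIONS

Guaranteed validity, full expressivity and depth close to $\log_2N$ are compatible for constraints far beyond connectivity. The generator never has to run a global test.

There are several limitations.

- As in Guo et al., expressivity refers to the set of possible outputs. We prove nothing about training or about matching a target distribution.
- The masks recognize bounded subgraphs, which plain message passing cannot always do.
- The constants are large, and our proof gives no explicit value of $\rho$ in case 1.
- We do not treat arbitrary conjunctions, such as a minor-closed class of unbounded treewidth combined with a degree bound.

We also leave open whether $\varepsilon$ can be zero.

## References

- N. Alon, P. Seymour and R. Thomas (1990). A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.*
- S. Arnborg, B. Courcelle, A. Proskurowski and D. Seese (1993). An algebraic theory of graph reduction. *J. ACM.*
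- J. Baste, I. Sau and D. Thilikos (2023). Hitting minors on bounded treewidth graphs. IV. An optimal algorithm. *SIAM J. Comput.* Numbering follows arXiv:1907.04442.
- A. Bergmeister, K. Martinkus, N. Perraudin and R. Wattenhofer (2024). Efficient and scalable graph generation through iterative local expansion. *ICLR.*
- H. Bodlaender and T. Hagerup (1998). Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Comput.*
- É. Bonnet, C. Geniet, E. J. Kim, S. Thomassé and R. Watrigant (2021). Twin-width II: small classes. *SODA.*
- P. Chalermsook et al. (2021). Vertex sparsification for edge connectivity. *SODA.*
- C. Chekuri and J. Chuzhoy (2015). Degree-3 treewidth sparsifiers. *SODA*; arXiv:1410.1016.
- C. Chekuri and N. Korula (2009). A graph reduction step preserving element-connectivity and applications. arXiv:0902.2795.
- J. Chen, Y. Liu and S. Lu (2009). An improved parameterized algorithm for the minimum node multiway cut problem. *Algorithmica.*
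- J. Chuzhoy and S. Khanna (2008). Algorithms for single-source vertex connectivity. *FOCS.*
- B. Courcelle (1990). The monadic second-order logic of graphs. I. *Inform. and Comput.*
- S. Even (1975). An algorithm for determining whether the connectivity of a graph is at least $k$. *SIAM J. Comput.*
- G. Frederickson (1987). Fast algorithms for shortest paths in planar graphs, with applications. *SIAM J. Comput.*
- C. Geng et al. (2026). Neural proposals, symbolic guarantees: neuro-symbolic graph generative modeling. arXiv:2602.16954.
- Y. Guo, D. Zou and G. Lerman (2023). An unpooling layer for graph generation. *AISTATS*; arXiv:2206.01874.
- H. Hind and O. Oellermann (1996). Menger-type results for three or more vertices. *Congr. Numer.*
- H. Kajino (2019). Molecular hypergraph grammar with its application to molecular optimization. *ICML.*
- M. Kriesell (2011). Minimal connectivity. arXiv:1101.2357.
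- M. Madeira, C. Vignac, D. Thanou and P. Frossard (2024). Generative modelling of structurally constrained graphs. *NeurIPS.*
- W. Mader (1967). Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Math. Ann.*
- D. Marx (2006). Parameterized graph separation problems. *Theoret. Comput. Sci.*
- N. Robertson and P. Seymour (2004, 2010). Graph minors XX and XXIII. *J. Combin. Theory Ser. B.*
- T. Saranurak and S. Yingchareonthawornchai (2022). Deterministic small vertex connectivity in almost linear time. arXiv:2210.13739.
- P. Slater (1974). A classification of 4-connected graphs. *J. Combin. Theory Ser. B.*
- W. Tutte (1961). A theory of 3-connected graphs. *Indag. Math.*
- K. Zou, Y. Wang, Y. Chang, Y. Wang and O. Kuželka (2026). Exact counting and sampling of labeled graphs of bounded treewidth with MSO properties. arXiv:2612.00871.

# SUPPLEMENTARY MATERIALS

Section A collects cited results and elementary lemmas, §B constructs small equivalent minors, and §C proves the statements of §3.

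## A PRELIMINARIES

### A.1 Cited Results

A *cut* is a partition $(A,X,B)$ of the nodes with no edge between $A$ and $B$. Parts may be empty. The *order* of the cut is $|X|$. A graph of treewidth $w$ has, for every node set $W$, a cut of order at most $w+1$ with $|A\cap W|,|B\cap W|\le2|W|/3$. Besides this standard fact and Menger's theorem, we use the following results.

**(F1)** (Mader, 1967; Alon et al., 1990.) For each $q$ there are $d$ and $c$ such that every $K_q$-minor-free graph on $n\ge1$ nodes has a node of degree at most $d$, and has a cut of order at most $c\sqrt n$ with $|A|,|B|\le2n/3$.

**(F2)** (Robertson and Seymour, 2010.) Consider an infinite sequence of graphs with nodes labeled from a finite set. Some member is a minor of a later one, in such a way that the branch set of each node contains a node with the same label.

**(F3)** (Courcelle, 1990.) For a fixed CMSO sentence and a fixed number of terminals, interchangeability in all contexts has finitely many equivalence classes. In particular, so does $h$-equivalence.

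**(F4)** (Baste et al., 2023, Theorem 23 combined with Lemma 10.) For all $q,h$ there is $c$ with the following property. Let $G$ be $K_q$-minor-free and let $Z\ne\emptyset$. If $G-v$ is not $h$-equivalent to $(G,Z)$ for any non-terminal $v$, then $\operatorname{tw}(G)+1\le c\sqrt{|Z|}$.

**(F5)** (Chekuri and Chuzhoy, 2015, Theorem 1.3.) For $i=1,2$, suppose that $S_i$ is joined to $T_i$ by $|S_i|=|T_i|\le k$ disjoint paths. The two path systems can be chosen so that their union has at most $8k^4+8k$ nodes of degree greater than two.

**(F6)** (Important separators: Marx, 2006; Chen et al., 2009.) Fix a node $x$ and a set $R$. Among the connected sets $I\ni x$ with $|N(I)|\le k$ and $N[I]\cap R=\emptyset$, at most $4^k$ are maximal under inclusion.

**(F7)** (Hind and Oellermann, 1996; see Chekuri and Korula, 2009, Theorem 1.3.) Let $S$ be an independent set, no two nodes of which can be separated by fewer than $k$ nodes outside $S$. For each edge with both ends outside $S$, deleting it or contracting it preserves this property.

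### A.2 Elementary Lemmas

The first lemma is a rooted version of the pairing lemma of Guo et al.

**Lemma A.1.** *Let $A$ and $D$ be disjoint node sets such that every node of $D$ reaches $A$ within $G[A\cup D]$. There is a pairing inside $D$ whose unpaired nodes are adjacent to distinct nodes of $A$.*

*Proof.* Take a spanning forest of $G[A\cup D]$ whose roots are the nodes of $A$. Let $v$ be a deepest remaining node of $D$. If $v$ has a remaining sibling, pair them. Otherwise, pair $v$ with its parent if that parent lies in $D$. In the remaining case, $v$ is the last child of a root, and we leave it unpaired. Remove the processed nodes and repeat. No remaining node loses its parent. ∎

Consequently, a set of $n$ nodes whose components are all adjacent to one outside node pools to $\lceil n/2\rceil$ nodes. So does a connected set: take one of its nodes as the root and pair it with the unpaired node, if there is one. Both properties survive pooling.

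In all pairings below, non-adjacent partners are siblings in such a forest. The shared neighbor required by Step 2b of Guo et al. can thus be selected toward the parent, and no edge is selected from both ends.

**Lemma A.2.** *For each $q$ there is $\gamma$ with the following property. If $G$ is $K_q$-minor-free and $G-Y$ has no edges, then the nodes outside $Y$ have at most $\gamma|Y|$ distinct nonempty neighborhoods.*

*Proof.* Process the nodes outside $Y$ in turn. If a node has two neighbors that are not yet adjacent, delete its other edges and contract it so as to join them. Otherwise delete it. The resulting graph on $Y$ is a minor of $G$. By (F1), it has at most $d|Y|$ edges and at most $2^d|Y|$ nonempty cliques. Every node either created an edge or has a clique as its neighborhood. Take $\gamma=d+2^d$. ∎

We also use one calculation twice. Put $\Phi_c(t)=t-7c\sqrt t$. Since $14/\sqrt3>8$,
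$$t_1,t_2\ge t/3,\quad t_1+t_2\le t+c\sqrt t\quad\Longrightarrow\quad\Phi_c(t_1)+\Phi_c(t_2)\le\Phi_c(t).\tag{1}$$

## B SMALL EQUIVALENT MINORS

A *$Z$-minor* of $(G,Z)$ is obtained by deleting edges, deleting non-terminals, and contracting edges between non-terminals.

The *trace* of a cut is its restriction to $Z$. For a partition $\tau$ of $Z$ into three ordered parts, let $\mu_G(\tau)$ be the least order of a cut with trace $\tau$, capped at $k$. If there is no such cut, the value is $k$. Two terminal graphs are *cut-equivalent* if they have the same function $\mu$. Whether $Z$ is inseparable depends only on $\mu$.

In this section, *equivalent* means either $h$-equivalent throughout or cut-equivalent throughout. Passing to a $Z$-minor cannot increase $\mu$ or create a new minor in a context. This gives the **sandwich property**: a graph lying between two equivalent graphs in the $Z$-minor order is equivalent to both.

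Call $(G,Z)$ *irreducible* if it is equivalent to none of its proper $Z$-minors.

**Lemma B.1.** *Let $(G,Z)$ be irreducible and let $Z'\subseteq S\subseteq V(G)$. Suppose that $Z'$ contains $S\cap Z$ and every node of $S$ with a neighbor outside $S$. Then $(G[S],Z')$ is irreducible.*

*Proof.* Otherwise, replace $G[S]$ by an equivalent proper $Z'$-minor $H$. This gives a proper $Z$-minor $G'$ of $G$. We show that $G'$ is equivalent to $G$, which is a contradiction.

For $h$-equivalence, a context for $G$ together with the rest of $G$ is a context for $G[S]$.

For cut-equivalence, take a cut of $G'$ of order below $k$. Replace its restriction to $H$ by a cut of $G[S]$ with the same trace on $Z'$ and no larger order. The result is a cut of $G$ with the same trace on $Z$. Hence $\mu_G\le\mu_{G'}$, and equality follows. ∎

**Lemma B.2.** *For $h$-equivalence, an irreducible $K_q$-minor-free terminal graph with $t\ge1$ terminals has $O_{q,h}(t)$ nodes and edges.*

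*Proof.* First fix $Z$. Label each non-terminal by its neighborhood in $Z$, and apply (F2) to the graphs $G-Z$. Among infinitely many non-isomorphic equivalent graphs, one would be a proper $Z$-minor of another. Each equivalence class therefore has finitely many irreducible members. By (F3), irreducible graphs with at most $t$ terminals have at most $f(t)$ nodes, for some function $f$.

Take $c$ from (F4) and put $\Phi=\Phi_{2c}$. Choose $t_0$ so that $c\sqrt t<t/3$ for $t>t_0$, and $\Phi(t)\ge1$ for $t\ge t_0/3$. We prove by induction that $|V(G)|\le f(t_0)\Phi(t)$ whenever $t\ge t_0/3$. This is clear for $t\le t_0$.

For $t>t_0$, (F4) gives a cut $(A,X,B)$ of order at most $c\sqrt t$, with at most $2t/3$ terminals in each of $A$ and $B$. Give $G[A\cup X]$ the terminals $(A\cap Z)\cup X$, and treat $G[B\cup X]$ likewise. Both graphs are irreducible by Lemma B.1. Their numbers of terminals lie in $[t/3,t)$ and sum to at most $t+2c\sqrt t$. Now (1) completes the induction. The bound on edges follows from (F1). ∎

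**Lemma B.3.** *For cut-equivalence, an irreducible terminal graph with $t\ge1$ terminals has at most $2^{O(k)}t$ nodes and edges.*

*Proof.* There is no isolated non-terminal, so it suffices to count edges.

**Step 1. Few terminals.** We show that $|E(G)|\le f(t):=9^t(8k^4+10k)$.

Define a *witness* for a trace $\tau=(A,X,B)$ as follows. If there is an edge between $A$ and $B$, a witness is one such edge. Otherwise, it is a family of $\max(0,\mu_G(\tau)-|X|)$ paths from $A$ to $B$ whose interiors are disjoint and avoid $Z$. Witnesses exist by Menger's theorem.

Deleting any edge $e$ lowers some $\mu(\tau)$, so $e$ belongs to every witness for $\tau$. A witness has at most $2k$ edges with a terminal end. Hence $G$ has at most $2k\cdot3^t$ such edges.

If $e=uv$ has no terminal end, then contracting it also lowers some $\mu(\sigma)$. In every witness for $\sigma$, the nodes $u$ and $v$ must then lie on different paths. Assign $e$ to the pair $(\tau,\sigma)$.

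Fix such a pair and a witness for each trace. In $G-Z$, represent the terminal ends of the witness paths by distinct new leaves, and reroute both systems using (F5). The new systems again give witnesses.

Each edge assigned to $(\tau,\sigma)$ lies on a $\tau$-path and joins interior nodes of two different $\sigma$-paths. Both of its ends therefore have degree at least three in the union. A node meets at most two edges of the $\tau$-paths, so at most $8k^4+8k$ edges are assigned to the pair. Summing over the $9^t$ pairs proves the bound.

**Step 2. No balanced cut.** Call a cut *balanced* if it has order at most $k$ and each of $A,B$ contains more than $2k$ terminals. Suppose that $t\ge5k+2$ and that no balanced cut exists. Fix a set $R$ of $5k+2$ terminals.

Let $e$ be any edge. The graph $G-e$ has a cut $(A,X,B)$ whose trace $\tau$ satisfies $|X|<\mu_G(\tau)\le k$. This is not a cut of $G$, so $e=uv$ with $u\in A$ and $v\in B$. If both sides had at least $2k+2$ terminals, moving $u$ into $X$ would give a balanced cut. We may thus assume that $|A\cap Z|\le2k+1$.

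Let $D$ be the component of $G[A]$ containing $u$. Then $N(D)\subseteq X\cup\{v\}$. The set $D$ contains a terminal $x$, since otherwise moving $D$ into $B$ would give a cut of $G$ with trace $\tau$ and order $|X|$.

The set $N[D]$ has at most $3k+1$ terminals, so $R'=R\setminus N[D]$ has more than $2k$. Extend $D$ to a maximal set $I$ as in (F6), for $x$ and $R'$. The cut $(I,N(I),V\setminus N[I])$ is not balanced, so $|I\cap Z|\le2k$.

By Lemma B.1, $G[N[I]]$ is irreducible with the at most $3k$ terminals $(I\cap Z)\cup N(I)$. It contains $e$. Counting the choices of $x$, $R'$ and $I$, we obtain
$$|E(G)|\le t\cdot2^{5k+2}\cdot4^k\cdot f(3k).$$

**Step 3. Induction.** Put $K=2^{7k+3}f(5k+1)$. We claim that $|E(G)|\le K(t-2k)$ for $t>2k$. Step 1 covers $t\le5k+1$. For larger $t$ we have $t\le2(t-2k)$, so Step 2 covers the case with no balanced cut.

Otherwise, split $G$ along a balanced cut as in Lemma B.2. The two parts are irreducible. Their numbers of terminals satisfy $2k<t_1,t_2<t$ and $t_1+t_2\le t+2k$. Thus
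$$|E(G)|\le K(t_1-2k)+K(t_2-2k)\le K(t-2k).$$
Step 1 also covers $t\le2k$, which finishes the proof. ∎

**Lemma B.4 (Threads).** *Let $Z\ne\emptyset$. For $h$-equivalence, assume also that $G$ is $K_q$-minor-free. There are at most $\kappa|Z|$ disjoint paths in $G-Z$, called threads, such that contracting each thread and deleting all other non-terminals gives a graph equivalent to $G$. Here $\kappa=O_{q,h}(1)$ for $h$-equivalence and $\kappa=2^{O(k)}$ for cut-equivalence. A thread may be a single node.*

*Proof.* Take an irreducible $Z$-minor $R$ equivalent to $G$, and choose one edge of $G$ for each edge of $R$. The branch set of a non-terminal of degree $j$ contains at most $j$ ends of chosen edges. Connecting these ends one at a time gives a tree whose nodes are partitioned into at most $\max(1,j)$ paths. Take all these paths as threads.

There are at most $|V(R)|+2|E(R)|$ threads, which is bounded by Lemma B.2 or B.3. The graph in the statement has $R$ as a $Z$-minor, so the sandwich property applies. ∎

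## C PROOF OF THEOREMS

### C.1 Proof of Proposition 3.1

**Minor-closed classes.** Execute the productions of a stage one at a time. Each leaves the other occurrences intact, because it changes neither their nodes nor any edge between terminals. By $h$-equivalence, it creates no excluded minor. Unpooling preserves connectivity.

**$k$-connected graphs.** We first show that a stage preserves soundness. Let $T$ be the certified set, and let $H$ and $H'$ be the active subgraphs before and after Step 1.

Given a set $X'$ of fewer than $k$ nodes of $H'$, let $X$ be the set of their parents. Certified nodes do not split, so $T\setminus X=T\setminus X'$. The children of a relay are adjacent, so every path in $H-X$ lifts to $H'-X'$. Hence $T$ stays inseparable.

Step 2 only enlarges the active subgraph. In Step 3, a set of fewer than $k$ nodes that avoids a newly certified node also avoids one path of its fan. Soundness is therefore preserved.

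Now apply the closing stage to a sound graph $G$, and delete a set $X$ of fewer than $k$ nodes from the output. Let $X_0$ consist of the unaffected nodes in $X$. The set $T\setminus X_0$ lies in one component of $G-X_0$. Every uncertified node reaches $T$ along a path of affected nodes, so $G-X_0$ is connected.

The output minus $X$ is obtained from $G-X_0$ by replacing some nodes with nonempty cliques of twins. It is therefore connected. The output also has at least $|T|>k$ nodes.

**Logical constraints.** The completion of a seed is valid. A stage changes the completion only by exchanging fillings of the same type. ∎

### C.2 Proof of Theorem 3.2 for Minor-Closed Classes

Choose $q$ with $K_q\notin\mathcal C$, and take $\gamma$ and $\kappa$ from Lemmas A.2 and B.4. Put $s=2^a$ and $\ell=a+\lceil\log_2(a+2)\rceil$, where the integer $a$ is large enough that
$$\ell\le(1+\varepsilon)\log_2\frac{s}{\gamma+3}.\tag{2}$$

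We show that, for large $\rho$, every valid $G$ with $N>\rho$ nodes is produced in one stage from a valid graph with at most $(\gamma+3)N/s$ nodes. Repeating this reaches a seed within $\log_2N/\log_2(s/(\gamma+3))$ stages. The theorem then follows from (2).

**Step 1. Dividing the graph.** Start with the single set $V(G)$. While some set $S$ has more than $\rho$ nodes, apply (F1) to $G[S]$ and replace $S$ by $A\cup X$ and $B\cup X$. For large $\rho$ both sets are smaller than $S$.

We end with sets $S_j$ of sizes in $[\rho/3,\rho]$, and every edge lies inside one of them. By (1), $\sum_j\Phi_c(|S_j|)\le N$. Hence $\sum_j|S_j|\le(1+\eta)N$, where $\eta\to0$ as $\rho\to\infty$.

Call a node *shared* if it lies in at least two sets. There are at most $\eta N$ shared nodes, and they appear at most $2\eta N$ times in total.

A *piece* is a component of some $G[S_j]$ that contains an unshared node. Its terminals are its shared nodes. An unshared node has all its neighbors in its piece, so the pieces are occurrences that do not conflict. Each piece has a terminal, since $G$ is connected and $N>\rho$.

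**Step 2. Shrinking a piece.** Let $(P,Z)$ be a piece with $n$ non-terminals. Take its threads from Lemma B.4. Form disjoint connected sets, called *cores*, in three ways:

- each terminal is a core;
- each thread is cut into subpaths of $s$ nodes, with at most one shorter subpath;
- among the other nodes, take a maximal family of disjoint connected sets of size $s$.

The number $b$ of cores is at most $(\kappa+1)|Z|+n/s$. Each component outside the cores has fewer than $s$ nodes and is adjacent to a core.

Contract the cores and these components, and apply Lemma A.2. The components have at most $\gamma b$ distinct sets of adjacent cores. Among components with the same adjacent cores, form *groups* of fewer than $2s$ nodes, all but one of which have at least $s$ nodes. There are at most $\gamma b+n/s$ groups in total.

Let $Q$ be obtained by identifying each core and each group to one node. Then
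$$|V(Q)|\le(\gamma+2)n/s+(\gamma+1)(\kappa+1)|Z|.\tag{3}$$

The same graph results from contracting the cores, contracting one component of each group, and deleting the other components. Hence $Q$ is a $Z$-minor of $P$. The graph of Lemma B.4 is a $Z$-minor of $Q$. By the sandwich property, $Q$ is $h$-equivalent to $P$.

**Step 3. Pooling $P$ to $Q$ in $\ell$ rounds.** For each group, choose an *anchor* core adjacent to all its components. In every round, halve each core. At the same time, pool each group by Lemma A.1, with the current image of its anchor as $A$.

After $i\le a$ rounds, a core has at most $2^{a-i}$ nodes. The size $g_i$ of a group satisfies
$$g_0<2s,\qquad g_{i+1}\le\frac{g_i+2^{a-i}}2.$$
Thus $2^ig_i\le(2+i)s$, and so $g_a\le a+2$. From then on each anchor is a single node, and $\lceil\log_2(a+2)\rceil$ further rounds collapse every group. No terminal is ever paired. Therefore $Q\to P$ is a production.

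**Step 4. Counting.** Replace every piece by its graph $Q$. The result is a connected minor of $G$, so it is valid, and one stage turns it into $G$. By (3), it has at most
$$(\gamma+2)N/s+\big(2(\gamma+1)(\kappa+1)+1\big)\eta N$$
nodes. This is at most $(\gamma+3)N/s$ once $\rho$ is large enough. ∎

### C.3 Proof of Theorem 3.2 for $k$-Connected Graphs

We first show that a small part of an inseparable set certifies the rest through short fans.

**Lemma C.1.** *Let $0<\delta<1$, and let $T$ be inseparable in a graph $H$ with $u\ge2/\delta$ nodes. There is $T'\subseteq T$ with $k<|T'|\le2(k+1)\delta u$ such that every node of $T\setminus T'$ has a $k$-fan to $T'$ with at most $r=2k/\delta^2+2k^2/\delta$ edges.*

*Proof.* Let $S\subseteq T$ with $|S|\ge2$, and let $v\in S$. A *link* from $v$ to $S-v$ is a subgraph in which $v$ still reaches $S-v$ after the deletion of any fewer than $k$ nodes outside $S$. We claim that the nodes of $S$ have links with at most $2u+2k|S|$ edges in total.

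A node with a neighbor in $S$ uses that edge as its link. For the other nodes, replace each edge inside $S$ by $k$ paths of length two. Then (F7) applies. Use it until no edge has both ends outside $S$.

The contracted nodes correspond to disjoint connected sets outside $S$. Each $v\in S$ is adjacent to at least $k$ of these sets that also have another neighbor in $S$. If $v$ had no neighbor in $S$, these sets lie in $H$.

For each such set $D\subseteq V(H)$, take a spanning tree of $H[D]$ and attach its neighbors in $S$ as leaves. A tour around this tree gives each attached leaf a walk to the next attached leaf. Together these walks traverse each tree edge twice.

Let the link of $v$ consist of its walks through $k$ different sets $D$. Their interiors are disjoint, so they form a link. In total, the links use at most $2u$ edges inside the sets $D$ and at most $2k|S|$ other edges. This proves the claim.

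Put $m=\lceil\delta u\rceil$, so that $2\le m\le2\delta u$. If $|T|\le(k+1)m$, take $T'=T$. Otherwise, choose uniformly at random disjoint sets $S_1,\dots,S_k\subseteq T$ of size $m$, and a further node $v\in T$.

Conditioned on the set $S_i\cup\{v\}$, the node $v$ is uniform in that set. By the claim, the smallest links from $v$ to $S_1,\dots,S_k$ have expected total size at most
$$k\left(\frac{2u}{m+1}+2k\right)\le\delta r.$$

Fix the sets $S_i$ so that the average over $v$ satisfies this bound. By Markov's inequality, at most $\delta u\le m$ nodes $v$ have total size above $r$. Let $T'$ consist of these nodes and the sets $S_i$. Then $2k\le|T'|\le(k+1)m$.

For $v\in T\setminus T'$, let $F$ be the union of its $k$ links. A set $X\not\ni v$ of fewer than $k$ nodes misses some $S_i$, so $v$ reaches $S_i$ in $F-X$. By Menger's theorem, $F$ contains a $k$-fan from $v$ to $T'$. ∎

Now set
$$\theta=2^{-1/(1+\varepsilon)},\qquad\zeta=\theta-\tfrac12,\qquad\delta=\frac{\zeta}{2(\kappa+1)(k+1)},\qquad u_*=\frac2\delta,$$
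and take $r$ from Lemma C.1.

**Reversing one stage.** Let $G$ be a sound graph with $n$ nodes, certified set $T$ and active set $U$. Write $u=|U|$, and first suppose that $u\ge u_*$.

Apply Lemma C.1 in $G[U]$ to obtain $T'$. This set is again inseparable. Apply Lemma B.4, for cut-equivalence, to $(G[U],T')$. Let $A$ consist of $T'$ and the nodes of the threads.

Pair consecutive nodes along each thread, leaving at most one unpaired. Pair the nodes outside $A$ by Lemma A.1. In the pooled graph $G'$, certify $T'$, make the images of the threads relays, and make all other nodes idle.

The active subgraph of $G'$ lies between $G[U]$ and the graph of Lemma B.4 in the $T'$-minor order. Hence $T'$ is inseparable in it, and $G'$ is sound.

One stage recovers $G$ with its states. Step 1 reverses the pooling, which is allowed because all pairs on threads are adjacent. Step 2 activates $U\setminus A$. Step 3 certifies $T\setminus T'$ through the fans of Lemma C.1.

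The numbers of active nodes and of all nodes in $G'$ satisfy
$$u'\le\frac u2+(\kappa+1)|T'|\le\theta u,\qquad n'\le\frac n2+u.\tag{4}$$
The second bound holds because at most $2|A|\le2u$ nodes are unpaired.

If $u<u_*$, keep all states and pair only the idle nodes, using Lemma A.1. The result is sound, one stage reverses the pooling, and the second bound in (4) still holds.

**Iterating.** Start from a $k$-connected graph on $N$ nodes with every node certified. After $i$ reversed stages there are at most $\max(\theta^iN,u_*)$ active nodes. By (4) and induction, the total number of nodes satisfies
$$n_i\le\frac{\theta^iN}{\zeta}+2u_*.$$

For $i=\lceil(1+\varepsilon)\log_2N\rceil$ we have $\theta^iN\le1$. The graph is then a seed, with $\rho=\lceil1/\zeta+2u_*\rceil$. The forward run reaches the target with every node certified, so the closing stage changes nothing. Finally, $\zeta=\Theta(\varepsilon)$ and $\kappa=2^{O(k)}$ give the stated values of $\rho$ and $r$. ∎

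### C.4 Proof of Theorem 3.2 for Logical Constraints

Let $G$ be valid. A single node is a seed, so assume that $N\ge2$. Fix a large integer $s\ge p$.

We maintain a set $Y$ of final nodes and a partition of the other nodes into *blocks*. Each block is a union of components of $G-Y$ that have the same neighborhood, of size at most $p$. A block and its neighborhood thus define a filling. The current graph of the run is obtained by identifying each block to a pending node of the corresponding type. Initially, $Y$ is one node and there is one block.

Consider a block $I$ with $n$ nodes, and put $Z=N(I)$. If $n\le s$, make all its nodes final. Otherwise, take a rooted tree decomposition of $G[I\cup Z]$ of width at most $w$, and mark bags as follows.

1. Repeatedly mark a lowest bag whose subtree contains more than $n/s$ undiscarded nodes of $I$, and discard those nodes. This marks at most $s$ bags.
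2. For each node of $Z$, mark a bag containing it.
3. Close the marked set under lowest common ancestors.

At most $2(s+p)$ bags are marked, and they contain at most $p(s+p)$ nodes. Make those that lie in $I$ final. By the first marking step, each remaining component of $G[I]$ has at most $n/s$ nodes. Each unmarked component of the tree is adjacent to at most two marked bags, so each remaining component of $G[I]$ has at most $p$ neighbors.

Among components with the same neighborhood, form blocks of at most $2n/s$ nodes, all but one of which have at least $n/s$ nodes. By Lemma A.2 with $q=w+2$, there are at most $s+\gamma p(s+p)$ new blocks. The old pending node is thus replaced by a set $J$ of at most $Cs$ nodes, where $C$ depends only on $w$.

Completing $J$ gives a filling. Indeed, a new block and its representative both have every component adjacent to all of the block's neighbors. Exchanging them therefore preserves the property that every component is adjacent to all of $Z$. It also preserves the type. The replacement is thus allowed when $\rho=Cs$.

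Process all blocks in parallel. Each stage shrinks the largest block by a factor of at least $s/2$, so the total depth is at most
$$\left(1+\frac{\log_2N}{\log_2(s/2)}\right)\lceil\log_2(Cs)\rceil+O(1).$$
For large $s$, this is at most $(1+\varepsilon)\log_2N+O(1)$. ∎

### C.5 Proof of Proposition 3.4

Suppose that such a generator exists. Let $b$ bound the number of layers in a stage and in the closing stage. Every graph that appears in a run can be continued to an output within $2b$ layers. Each of its nodes then has at most $4^b$ descendants, so its maximum degree is at most $D=4^b\Delta$.

Reverse a run, identifying the pairs of each layer one at a time. All degrees remain at most $2D$. The seed has bounded size, so it can also be collapsed with bounded degrees.

Every connected cubic graph could therefore be reduced to one node by identifications that keep all degrees below a fixed constant. Cubic graphs would then have bounded twin-width, whereas Bonnet et al. (2021) proved that their twin-width is unbounded. ∎
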